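# Optimal Convergence Rates for Smooth Regression on Matérn and Fractional Brownian Fields

Claude

*Autonomous unpublished manuscript*

In finite dimensions, Stone's theorem gives the optimal rate of nonparametric regression for every order of smoothness. We prove its counterpart for Gaussian regressors that satisfy a series condition and a non-degeneracy condition. These include Matérn and fractional Brownian fields of regularity $\beta$ on $[0,1]^d$, under the supremum norm or an $L^p$-norm with $p\ge2$. For these fields, and regression functions of Hölder–Fréchet smoothness $\gamma>0$, the minimax root mean squared prediction error has exact order $(\log n)^{-\kappa}$, where $\kappa=\gamma\beta/d+\min\{\gamma,(\gamma+1)/2\}$. The exponent thus has an elbow at Lipschitz smoothness. A single projection pursuit estimator attains this rate without knowing $\gamma$ or the covariance. Under the supremum norm, the best exponent for nearest neighbour and other local averaging rules is $\min\{\gamma,1\}\beta/d$. We also show that, for integer $\gamma\ge2$, the order of the small ball exponent does not determine the optimal rate.

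**Keywords:** Regression, functional data, minimax rates, nearest neighbour rules, Gaussian processes, projection pursuit.

**MSC2020:** Primary 62G08, secondary 62C20, 60G15, 41A65.

## 1 Introduction

Suppose that a real quantity $Y$ is to be predicted from a random function $X$, given $n$ independent copies of the pair. For instance, $X$ could be the temperature record of a growing season and $Y$ the harvest. Nearest neighbour regression looks up the most similar seasons on record and averages their harvests. This uses only the continuity of the regression function $m(x)=\mathbb E[Y\mid X=x]$. One may well believe that the harvest depends on the temperature in a twice differentiable way, and ask how much this knowledge is worth.

For regressors in $\mathbb R^d$, the answer is due to Stone [20]: if $m$ has smoothness $\gamma$, the optimal error is $n^{-\gamma/(2\gamma+d)}$. For random functions, rates are usually expressed through small ball probabilities or covering numbers, and are typically logarithmic [4, 16]. Koepernik [10] bounds the pointwise error of nearest neighbour regression on a Gaussian process under the supremum norm, for $\gamma\le1$, and asks for lower bounds that would inform the choice of the number of neighbours. Mas [15] gives lower bounds at a fixed point. Meister [16] finds the optimal integrated rate when the law of $X$ is least favourable in a class defined by metric entropy.

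For a given Gaussian law, the integrated error can be smaller than small ball probabilities suggest. The sharpest result we know is that of Liu [14], which follows work on Hermite approximation of Lipschitz functions [1, 5]. It concerns a Hilbert space, a known covariance with eigenvalues of order $i^{-2b-1}$, and Lipschitz $m$. For real responses it gives the rate $(\log n)^{-b-1}$.

Less is known beyond Lipschitz smoothness. Kovachki, Lanthaler and Mhaskar [11] prove polylogarithmic lower bounds. Adcock, Maier and Parhi [3] obtain the same bounds for higher Hölder smoothness as for Lipschitz functions, but these do not match for polynomial eigenvalues. Gaussian Sobolev classes of higher order are treated in [2]. To our knowledge, the optimal prediction rate over Hölder classes under a given law with polynomial eigenvalues was not known for any $\gamma>1$, even in Hilbert space.

We determine this rate. For the Gaussian regressors of index $b$ defined in Section 2.2, the minimax error has order $(\log n)^{-\kappa}$, where

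$$\kappa=\begin{cases}\gamma\,(b+1),&\gamma\le1,\\[2pt] \gamma\,(b+\tfrac12)+\tfrac12,&\gamma\ge1.\end{cases}\tag{1}$$

Our main contribution is the range $\gamma>1$. We include $\gamma\le1$ because the proof passes through the Lipschitz case. We also find the exact rate of nearest neighbour regression under the supremum norm, and show that no local averaging rule improves on it. For Brownian motion, or the exponential kernel on $[0,1]$, the exponents of $1/\log n$ are as follows.

| smoothness $\gamma$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| best local averaging rule | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| best estimator | $3/4$ | $3/2$ | $5/2$ | $7/2$ |

The proof has two main ingredients. The upper bound rests on a dimension-free Jackson inequality of arbitrary order, in which gradients are measured in $\ell_1$. Under the supremum norm, the usual Hermite truncation by weighted degree would lose a power of $\log n$. The lower bound requires removing the peaks of a high-dimensional random field while keeping several derivatives under control. A distance cut-off, as in [14], controls only one derivative, so we construct a smooth cut-off on infinitely many scales.

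Section 2 sets up the problem and defines the estimators. Section 3 states the main results, and Section 4 applies them to concrete regressors. All proofs are in Section 5.

## 2 Preliminaries and Setup

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Statements involving $n$ refer to all sufficiently large $n$. Unless stated otherwise, constants $c,C>0$ may depend on $\gamma$, the law of $X$ and the discretisation introduced below, but not on $n$ or $m$.

On $\mathbb R^N$, the Euclidean, $\ell_1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. For a random element $V$ of a normed space, $\|V\|_q:=(\mathbb E\|V\|^q)^{1/q}$. We put $x\wedge y:=\min(x,y)$, and write $[y]_M$ for the point of $[-M,M]$ closest to $y$.

### 2.1 Smoothness and Risk

Let $X$ be a centred Gaussian element of a separable Banach space $(E,\|\cdot\|)$. For $\gamma>0$ put $\ell:=\lceil\gamma\rceil-1$. The Hölder class $\Sigma_\gamma$ consists of the $\ell$ times Fréchet differentiable $m\colon E\to\mathbb R$ with

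$$\|D^jm(0)\|\le1\quad(0\le j\le\ell),\qquad \|D^\ell m(x)-D^\ell m(y)\|\le\|x-y\|^{\gamma-\ell}\quad(x,y\in E).$$

Derivatives carry their norm as multilinear forms. Every $m\in\Sigma_\gamma$ satisfies

$$|m(x)-m(y)|\le C(1+\|x\|+\|y\|)^\gamma\|x-y\|^{\gamma\wedge1}.\tag{2}$$

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where

$$Y=m(X)+\varepsilon,\qquad\mathbb E[\varepsilon\mid X]=0,\qquad\mathbb E[\varepsilon^4\mid X]\le1.$$

With $X$ independent of the sample, the risk of an estimator and the minimax risk are

$$R_n(\widehat m):=\sup\|\widehat m(X)-m(X)\|_2,\qquad R_n^*:=\inf_{\widehat m}R_n(\widehat m).$$

The supremum is over all $m\in\Sigma_\gamma$ and all such noises.

### 2.2 Gaussian Regressors

**Definition 2.1.** Let $b>0$. We say that $X$ has *index $b$* if the following two conditions hold.

**(A)** $X$ has the law of $\sum_{j\ge0}\sum_{i\in I_j}\xi_ih_i$, where the $\xi_i$ are independent standard normal, $h_i\in E$, and the disjoint index sets $I_j$ satisfy

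$$|I_j|\le C2^j,\qquad\max_{|u|_\infty\le1}\Big\|\sum_{i\in I_j}u_ih_i\Big\|\le C2^{-jb}.$$

**(B)** For every $N$ there is a linear map $T_N\colon E\to\mathbb R^N$ with $\operatorname{Cov}(T_NX)\succeq\mathrm{Id}$ and $|T_Nx|\le CN^{b+1/2}\|x\|$.

Condition (A) asks for a wavelet-like expansion, and we identify $X$ with this series. Bounding $\max_{i\in I_j}|\xi_i|$ shows that (A) implies

$$\Big\|\sum_{i\in I_j}\xi_ih_i\Big\|_q\le C_q\sqrt{j+1}\,2^{-jb},\qquad 1\le q<\infty.\tag{3}$$

If $E=C([0,1]^d)$ with the supremum norm, then (B) follows from

**(B′)** For every $N$ there are $t_1,\dots,t_N\in[0,1]^d$ with $\operatorname{Cov}\big((X(t_j))_{j\le N}\big)\succeq cN^{-2b}\,\mathrm{Id}$.

### 2.3 Estimators

A *local averaging estimator* has the form $\widehat m(x)=\sum_iW_i(x)Y_i$, with $W_i\ge0$ and $\sum_iW_i\le1$. The weights may depend in any way on $x,X_1,\dots,X_n$ and on independent randomness. This includes kernel estimators with non-negative kernels and nearest neighbour estimators, for any metric or semi-metric. We write $\widehat m^{\mathrm{NN}}$ for the $k_n$-nearest neighbour estimator in the norm of $E$.

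A *discretisation* is a sequence of maps $\Gamma_M\colon E\to\mathbb R^M$ with two properties. Their coordinates are $L^2(\mathbb P^X)$-limits of continuous linear functionals. Moreover, there are $c>0$ and measurable maps $\Gamma_M'\colon\mathbb R^M\to E$ such that

$$\|X-\Gamma'_M\Gamma_MX\|_q\le C_qM^{-c},\qquad 1\le q<\infty.$$

If $X$ is a random function on $[0,1]^d$ with Hölder continuous covariance, its values on a regular grid of $\lfloor M^{1/d}\rfloor^d$ points, padded with zeros, form a discretisation. Here $\Gamma_M'$ is multilinear interpolation.

Under (A), a discretisation always exists. Let $\Gamma_MX$ list the variables $\mathbb E[\xi_i\mid X]$ for $i\in I_0\cup\dots\cup I_J$, where $2^J\asymp M$. Then $X-\sum_i\mathbb E[\xi_i\mid X]h_i$ is the conditional expectation of the tail of the series, which is controlled by Eq. (3).

Now put $M:=\lceil n^{1/10}\rceil$, and let $\mathcal P_M$ be the class of functions

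$$x\mapsto\Big[\sum_{j=1}^Mg_j\big(\langle a_j,\Gamma_Mx\rangle\big)\Big]_M,$$

where $a_j\in\mathbb R^M$ and the $g_j$ are univariate polynomials of degree at most $M$. The *projection pursuit estimator* $\widehat m^{\mathrm{PP}}$ minimises $\frac1n\sum_i([Y_i]_M-f(X_i))^2$ over $f\in\mathcal P_M$ to within $1/n$. Rational parameters suffice for this, so the choice can be made measurably. Estimators of this type go back to [8], and to [7] for functional data.

## 3 Main Results

Recall the exponent $\kappa$ from Eq. (1).

**Theorem 3.1.** *Suppose that $X$ has index $b$. Then, for every $\gamma>0$,*

$$R_n^*\asymp(\log n)^{-\kappa}.$$

*More precisely, the following statements hold.*

*(i) Under (A), and for any discretisation, $R_n(\widehat m^{\mathrm{PP}})\lesssim(\log n)^{-\kappa}$.*

*(ii) Under (B), $R_n^*\gtrsim(\log n)^{-\kappa}$. This remains true if $m$ and its first $\ell$ derivatives must be bounded by $1$ on all of $E$, and the noise is independent of $X$ with any fixed law, including $\varepsilon=0$.*

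With grid values as the discretisation, $\widehat m^{\mathrm{PP}}$ depends on neither $\gamma$, $b$, the covariance nor the norm. We make no claim about the cost of computing it.

**Theorem 3.2.** *Let $E=C([0,1]^d)$ and $\gamma>0$.*

*(i) Under (B′), every local averaging estimator satisfies $R_n(\widehat m)\ge c(\log n)^{-b(\gamma\wedge1)}$, with $c$ independent of the weights.*

*(ii) Under (A), if $(\log n)^{2b(\gamma\wedge1)}\le k_n\le n^a$ for some fixed $a\in(0,1)$, then $R_n(\widehat m^{\mathrm{NN}})\lesssim(\log n)^{-b(\gamma\wedge1)}$.*

For these regressors and the integrated risk, this answers the question in [10, Remark 4.7]. Every $k_n$ in the stated range gives the best rate available to local averaging, and that rate is never minimax.

The next result assumes only Hölder continuity in mean square, as in [10]. It needs neither (A) nor (B).

**Theorem 3.3.** *Let $E=C([0,1]^d)$, and suppose that $\mathbb E|X(t)-X(u)|^2\le C|t-u|^{2\beta}$ for some $\beta\in(0,1]$. With grid values as the discretisation, and for every $\gamma>0$,*

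$$R_n(\widehat m^{\mathrm{PP}})\lesssim(\log n)^{-\gamma(\beta/d+1/2)}(\log\log n)^{\gamma/2}.$$

This exponent is smaller than $\kappa$, taken with $b=\beta/d$, by $(\gamma\wedge1)/2$. We do not know whether $\kappa$ can be attained in this generality.

## 4 Examples

Suppose first that $E$ is a Hilbert space, and that the covariance has eigenvectors $e_i$ and eigenvalues $\lambda_i\asymp i^{-2b-1}$. Then $X$ has index $b$. Indeed, take $h_i=\sqrt{\lambda_i}e_i$, $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $T_Nx=(\langle x,e_i\rangle/\sqrt{\lambda_i})_{i\le N}$. For $\gamma=1$, Theorem 3.1 recovers the scalar Gaussian rate of [14].

Next, consider fields on $[0,1]^d$ with covariance

$$K(t,u)=\int_{\mathbb R^d}(\mathrm e^{\mathrm it\cdot\omega}-\vartheta)(\mathrm e^{-\mathrm iu\cdot\omega}-\vartheta)\,S(\omega)\,\mathrm d\omega.\tag{4}$$

The *Matérn field* of regularity $\beta>0$ has $\vartheta=0$ and $S(\omega)=c(\sigma^{-2}+|\omega|^2)^{-\beta-d/2}$. The case $\beta=1/2$ is the exponential kernel. The *fractional Brownian field* of regularity $\beta\in(0,1)$ has $\vartheta=1$ and $S(\omega)=c|\omega|^{-2\beta-d}$.

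**Theorem 4.1.** *Both fields have index $b=\beta/d$ in $C([0,1]^d)$, where they also satisfy (B′), and in $L^p([0,1]^d)$ for $2\le p<\infty$.*

For Brownian motion, $-\log\mathbb P(\|X\|\le\delta)\asymp\delta^{-2}$ as $\delta\downarrow0$ in every $L^p$-norm, $1\le p\le\infty$; see [13]. The following result therefore shows that the order of this small ball exponent does not determine the optimal rate.

**Theorem 4.2.** *Let $X$ be Brownian motion on $[0,1]$, and let $\gamma\ge2$ be an integer. If $E=C([0,1])$ or $E=L^2([0,1])$, then $R_n^*\asymp(\log n)^{-\gamma-1/2}$. If $E=L^1([0,1])$, then $R_n^*\lesssim(\log n)^{-3\gamma/2}$.*

**Remark 4.3.** The proof explains the elbow. The least favourable regression functions are random waves in $N\asymp\log n$ variables. Their typical size is $1$, while their peaks and the norms of their derivatives have size $\sqrt N$. Each order of smoothness costs a factor $\|T_N\|$, and the factor $\sqrt N$ is paid once. For $\gamma<1$, clipping the wave reduces this last factor to $N^{\gamma/2}$.

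## 5 Proofs

We use Dudley's entropy bound, Gaussian concentration for suprema, and Khintchine's inequality in their standard forms [12].

Throughout, $Z,Z',Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^N$, and $L^2$-norms of functions on $\mathbb R^N$ refer to their law. Let $H_\alpha$, $\alpha\in\mathbb N_0^N$, be the orthonormal Hermite polynomials, and $\hat u(\alpha)$ the coefficients of $u$. Products and square roots of vectors are taken coordinatewise.

For $\lambda\in[0,1]^N$, the Mehler operator

$$P_\lambda u(z):=\mathbb E\,u\big(\lambda z+\sqrt{1-\lambda^2}\,Z\big)$$

satisfies $P_\lambda H_\alpha=\lambda^\alpha H_\alpha$ and $\partial_iP_\lambda=\lambda_iP_\lambda\partial_i$. It is a contraction on $L^2$, also for functions with values in a normed space. Given weights $w\in(0,\infty)^N$, put

$$A(\alpha):=\sum_iw_i\alpha_i^{1/4},\qquad\mathcal E(u):=\Big\|\sum_iw_i|\partial_iu|\Big\|_2,$$

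and let $\Pi_t$ be the orthogonal projection onto the closed span of $\{H_\alpha:A(\alpha)>t\}$. We begin with a first-order Jackson inequality.

**Lemma 5.1.** *There is a universal $C$ such that $\|\Pi_tu\|_2\le C\mathcal E(u)/t$ for all $t>0$ and all $u\in L^2$ with weak gradient in $L^2$.*

*Proof.* First let $N=1$. Given $\tau>0$, choose $\phi\in(0,\pi/2)$ with $\cos\phi=\mathrm e^{-\tau}$, so that $\phi\le C(\sqrt\tau\wedge1)$. Put $Z(\phi):=Z\cos\phi+Z'\sin\phi$. At every angle, this variable and its derivative in the angle are independent standard normal. We use $(x-y)^2\le2\big|x|x|-y|y|\big|$ and differentiate $v|v|$ along the rotation. This gives

$$\sum_k(1-\mathrm e^{-\tau k})\hat v(k)^2=\tfrac12\mathbb E\big(v(Z(\phi))-v(Z)\big)^2\le2\phi\,\mathbb E|v(Z)v'(Z)|.$$

Integrating against $\tau^{-5/4}\mathrm d\tau$ yields $\sum_kk^{1/4}\hat v(k)^2\le C\,\mathbb E|vv'|$. For general $N$, we apply this in each coordinate and sum with weights $w_i$. By the Cauchy–Schwarz inequality,

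$$\sum_\alpha A(\alpha)\hat v(\alpha)^2\le C\|v\|_2\,\mathcal E(v).\tag{5}$$

Let $Q$ multiply $\hat u(\alpha)$ by $\mathrm e^{-A(\alpha)/t}$. For $c>0$, the function $k\mapsto\exp(-ck^{1/4})$ is the Laplace transform of a positive stable law. Hence $Q$ is an average of Mehler operators, and $\mathcal E(Qu)\le\mathcal E(u)$. Thus $v:=(\mathrm{Id}-Q)^2u$ satisfies $\mathcal E(v)\le4\mathcal E(u)$.

Put $S:=\sup_{t>0}t\|\Pi_tu\|_2$. This is finite, because $A(\alpha)^2\le|w|^2|\alpha|_1$ and $\sum_\alpha|\alpha|_1\hat u(\alpha)^2=\|\nabla u\|_2^2$. Moreover,

$$\|v\|_2^2\le\sum_\alpha\Big(1\wedge\frac{A(\alpha)}t\Big)^4\hat u(\alpha)^2=\int_0^t\frac{4x^3}{t^4}\|\Pi_xu\|_2^2\,\mathrm dx\le\frac{2S^2}{t^2}.$$

The left-hand side of Eq. (5) is at least $(1-\mathrm e^{-1})^4\,t\,\|\Pi_tu\|_2^2$. Hence $t^2\|\Pi_tu\|_2^2\le CS\mathcal E(u)$ for all $t$, which gives $S\le C\mathcal E(u)$. □

The next two lemmas allow us to treat Gaussian perturbations as if their coordinates were bounded. This avoids a loss of powers of $\log\log n$.

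**Lemma 5.2.** *There are a universal $C$ and, for each $N$, a standard Gaussian vector $\widetilde Z$ coupled to $Z$ with $|Z-\widetilde Z|_\infty\le1$, such that for all $v\in L^2$,*

$$\mathbb E\big(v(Z)-v(Z')\big)^2\le C\,\mathbb E\big(v(Z)-v(\widetilde Z)\big)^2.$$

*Proof.* Let $N=1$, $J_k:=[k/2,(k+1)/2)$ and $\pi_k:=\mathbb P(Z\in J_k)$. If $Z\in J_k$, let $U$ be $J_{k-1}\cup J_k$ or $J_k\cup J_{k+1}$, with equal probability. Write $v_k$ and $\sigma_k^2$ for the mean and variance of $v(Z)$ given $Z\in J_k$. Then

$$\mathbb E\operatorname{Var}(v(Z)\mid U)\ge\sum_k\pi_k\sigma_k^2+\frac14\sum_k(\pi_k\wedge\pi_{k-1})(v_k-v_{k-1})^2,$$

while $\operatorname{Var}v(Z)\le\sum_k\pi_k\sigma_k^2+\sum_k\pi_k(v_k-v_0)^2$. For $k\ge0$ we have $\pi_{k+1}\le\mathrm e^{-1/8}\pi_k$, so

$$\sqrt{\pi_k}\,|v_k-v_0|\le\sum_{j=1}^k\mathrm e^{-(k-j)/16}\sqrt{\pi_j}\,|v_j-v_{j-1}|.$$

Young's convolution inequality, and the same argument for $k<0$, give $\operatorname{Var}v(Z)\le C\,\mathbb E\operatorname{Var}(v(Z)\mid U)$.

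Equivalently, the map $v\mapsto\mathbb E[v(Z)\mid U]$ has norm at most $\sqrt{1-1/C}$ on centred functions. It preserves constants and means, so its $N$-fold tensor power obeys the same bound on centred functions. This is the tensorisation of maximal correlation [21]. The variance inequality therefore holds for all $N$, with $U=(U_1,\dots,U_N)$. Take $\widetilde Z$ to be a conditionally independent copy of $Z$ given $U$. □

**Lemma 5.3.** *Let $k\in\mathbb N_0$ and $a\in(0,1]$. Let $W$ be a $C^k$ map from $\mathbb R^N$ to a finite-dimensional $\ell_1$-space, with*

$$\big|(D^kW(y)-D^kW(z))[u_1,\dots,u_k]\big|_1\le|y-z|_\infty^a\prod_j|u_j|_\infty.$$

*Then there is a polynomial map $Q$ of degree at most $k$ with $\mathbb E|W(Z)-Q(Z)|_1^2\le C_k$, where $C_k$ depends only on $k$.*

*Proof.* Let $k=0$. Apply Lemma 5.2 to the indicators of $\{W_j>t\}$, integrate over $t\in\mathbb R$, and sum over the coordinates $j$. This gives

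$$\mathbb E|W(Z)-W(Z')|_1\le C\,\mathbb E|W(Z)-W(\widetilde Z)|_1\le C.$$

Hence $v(z):=|W(z)-\mathbb EW(Z)|_1$ has mean at most $C$. Since $|v(Z)-v(\widetilde Z)|\le1$, Lemma 5.2 also bounds its variance. So $Q=\mathbb EW(Z)$ works.

Let $k\ge1$. Choose $Q$, starting from its top degree, so that $\mathbb ED^j(W-Q)(Z)=0$ for all $j\le k$. Pisier's inequality [18] states that

$$\|F(Z)-\mathbb EF(Z)\|_2\le\tfrac\pi2\|DF(Z)[Z']\|_2$$

for integrable $C^1$ maps $F$ into any finite-dimensional normed space. Applying it $k$ times gives

$$\|W(Z)-Q(Z)\|_2\le(\pi/2)^k\big\|(D^kW(Z)-\mathbb ED^kW(Z))[Z_1,\dots,Z_k]\big\|_2.$$

For a fixed $k$-linear map $B=(B_j)_j$ into $\ell_1$, the inequalities of Minkowski and Khintchine yield

$$\|B[Z_1,\dots,Z_k]\|_2\le\sum_j\|B_j\|_{\mathrm{HS}}\le C_k\,2^{-kN}\sum_{\epsilon_1,\dots,\epsilon_k\in\{\pm1\}^N}\big|B[\epsilon_1,\dots,\epsilon_k]\big|_1.$$

It remains to apply the case $k=0$ to $z\mapsto(2^{-kN}D^kW(z)[\epsilon_1,\dots,\epsilon_k])_{\epsilon_1,\dots,\epsilon_k}$, which takes values in a larger $\ell_1$-space. □

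We can now prove the Jackson inequality of arbitrary order. From here on, $r:=\lceil\gamma\rceil=\ell+1$.

**Proposition 5.4.** *Let $m\in\Sigma_\gamma$, $h_1,\dots,h_N\in E$ and $g(z):=m(\sum_iz_ih_i)$. Let $s\ge\max_iw_i$, and put*

$$p:=w/s,\qquad\rho(v):=\max_{|u|_\infty\le1}\Big\|\sum_iv_iu_ih_i\Big\|.$$

*With $C$ depending only on $\gamma$, the quantity $\|\Pi_{r^2s}\,g\|_2$ is bounded by each of the following:*

*(i) $C\rho(p)^{\gamma\wedge1}\rho(\sqrt p)^{\max(\gamma-1,0)}$;*

*(ii) $C\big(\mathbb E\|\sum_i\sqrt{p_i}\,\xi_ih_i\|^{2\gamma}\big)^{1/2}$, where the $\xi_i$ are independent standard normal;*

*(iii) $C\big(\sum_ip_i\|h_i\|^2\big)^{\gamma/2}$, if $\gamma$ is an integer.*

*Proof.* For $1\le k\le r$, define

$$\Psi_k:=\sum_{j=0}^k(-1)^j\binom kjP_{1-jp/r},\qquad\Psi_kH_\alpha=\psi_k(\alpha)H_\alpha.$$

Throw $\alpha_i$ balls of each colour $i$ independently. A ball of colour $i$ lands in each of $r$ boxes with probability $p_i/r$, and is lost otherwise. By inclusion–exclusion, $\psi_k(\alpha)$ is the probability that the first $k$ boxes are all occupied.

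If $A(\alpha)>r^2s$, then $\sum_ip_i\alpha_i>r^2$, so $\psi_r(\alpha)\ge1-r\mathrm e^{-r}\ge1/2$. Therefore

$$\|\Pi_{r^2s}\,g\|_2\le2\|\Pi_{r^2s}\Psi_rg\|_2.\tag{6}$$

**Claim.** *If $V$ is a continuous map of polynomial growth into a finite-dimensional normed space, then*

$$\|\Psi_kV\|_2\le2^k\sup_{y\in\mathbb R^N}\ \inf_{\deg Q<k}\|V(y+\sqrt p\,Z)-Q(Z)\|_2.$$

*Proof of Claim.* Put $U:=\sqrt{1-p}\,Z'$, $\zeta:=U+\sqrt p\,Z$ and $W_y(z):=V(y+\sqrt p\,z)$. Replace $Z$ by a copy with correlation $1-\tau$. The resulting copy of $\zeta$ has coordinatewise correlation $1-\tau p$ with $\zeta$. Hence

$$P_{1-\tau p}V(\zeta)=\mathbb E\big[(P_{1-\tau}W_U)(Z)\,\big|\,\zeta\big],\qquad0\le\tau\le1.$$

By Jensen's inequality,

$$\|\Psi_kV\|_2\le\sup_y\Big\|\sum_{j=0}^k(-1)^j\binom kjP_{1-j/r}W_y\Big\|_2.$$

If $\deg Q<k$, then $P_{1-\tau}Q$ is a polynomial of degree less than $k$ in $\tau$, so its $k$-th difference vanishes. We may thus replace $W_y$ by $W_y-Q$, and contractivity gives the claim. ◇

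For (ii), use Eq. (6) and the Claim with $V=g$ and $k=r$. The Taylor polynomial of degree $\ell$ at $z=0$ approximates $g(y+\sqrt p\,z)$ to within $\|\sum_i\sqrt{p_i}z_ih_i\|^\gamma$.

For (iii), we again take $V=g$ and $k=r=\gamma$. The weak partial derivatives of order $\gamma$ of $z\mapsto g(y+\sqrt p\,z)$ are bounded by $\prod_{j\le\gamma}\sqrt{p_{i_j}}\|h_{i_j}\|$. The bound follows from $\gamma$ applications of the Gaussian Poincaré inequality.

For (i), let first $\gamma\le1$. We may assume that $\eta:=\rho(p)>0$. The function

$$m_\eta(x):=\inf_y\big\{m(y)+\eta^{\gamma-1}\|x-y\|\big\}$$

is $\eta^{\gamma-1}$-Lipschitz and within $\eta^\gamma$ of $m$. The corresponding function $g_\eta$ on $\mathbb R^N$ has $\mathcal E(g_\eta)\le\eta^{\gamma-1}\rho(w)=s\eta^\gamma$. Lemma 5.1 gives the bound.

Now let $\gamma>1$. Conditioning on the fate of one additional ball of colour $i$ shows that

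$$\psi_r(\alpha+e_i)=(1-p_i)\psi_r(\alpha)+p_i\psi_{r-1}(\alpha).$$

Since $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$, it follows that $\partial_i\Psi_rg=(1-p_i)\Psi_r\partial_ig+p_i\Psi_{r-1}\partial_ig$. Regarding $V:=(w_i\partial_ig)_i$ as a map into $\ell_1$, we obtain

$$\mathcal E(\Psi_rg)\le\|\Psi_{\ell+1}V\|_2+\|\Psi_\ell V\|_2.$$

Pairing $V$ with a sign vector $\epsilon$ gives the derivative of $m$ in the direction $\sum_i\epsilon_iw_ih_i$, and this direction has norm at most $\rho(w)$. Hence $z\mapsto V(y+\sqrt p\,z)$ satisfies the hypothesis of Lemma 5.3, with $k=\ell-1$ and $a=\gamma-\ell$, up to the factor $\rho(w)\rho(\sqrt p)^{\gamma-1}$. The Claim now yields

$$\mathcal E(\Psi_rg)\le C\rho(w)\rho(\sqrt p)^{\gamma-1}.$$

Since $\rho(w)=s\rho(p)$, Eq. (6) and Lemma 5.1 finish the proof. □

We now fix the weights. Suppose that $X=\sum_j\sum_{i\in I_j}\xi_ih_i$ satisfies $|I_j|\le C2^j$ and Eq. (3). Put

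$$L:=\frac{2\gamma(b+1)}{b(\gamma\wedge1)},\qquad\theta:=\frac b2\wedge\frac1L.$$

For $s\ge2$, define

$$x_j:=2^j/s,\qquad w_i:=x_j^{2b+2}\wedge x_j^{\theta}\quad(i\in I_j).\tag{7}$$

We apply Proposition 5.4 to the indices in $I_0\cup\dots\cup I_J$, where $J:=\lfloor L\log_2s\rfloor$. These indices satisfy $w_i\le s$. Write

$$\Delta(s):=\sup_{m\in\Sigma_\gamma}\|\Pi_{r^2s}\,g\|_2.$$

**Proposition 5.5.** *In this setting, for any discretisation and for $s=c_0\log n$ with $c_0>0$ small enough,*

$$R_n(\widehat m^{\mathrm{PP}})\lesssim\Delta(s)+s^{-\gamma(b+1)}.$$

*Proof.* Let $\Lambda:=\{\alpha:A(\alpha)\le r^2s\}$. Then $|\Lambda|\le\mathrm e^{r^2s}\prod_i\sum_{k\ge0}\exp(-w_ik^{1/4})$. The inner sum is at most $1+24w_i^{-4}$, and at most $1+C\mathrm e^{-w_i}$ if $w_i\ge1$. Hence

$$\log|\Lambda|\le r^2s+Cs\sum_{x_j\le1}x_j\log\frac{\mathrm e}{x_j}+Cs\sum_{x_j>1}x_j\exp(-x_j^\theta)\le Cs.\tag{8}$$

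Choose $c_0$ so that $|\Lambda|\le M$, and let $P:=g-\Pi_{r^2s}g$. By Eqs. (2) and (3), truncating the series after level $J$ changes $m(X)$ by $O(2^{-Jb(\gamma\wedge1)/2})$ in $L^2$. Therefore

$$\|m(X)-P(\xi)\|_2\le\Delta(s)+Cs^{-\gamma(b+1)}.$$

The set $\Lambda$ is downward closed. So $P$ is a linear combination of the monomials $z^\alpha$, $\alpha\in\Lambda$, whose degrees are less than $M$. The polarisation identity

$$|\alpha|_1!\,z^\alpha=\sum_{\nu\le\alpha}(-1)^{|\alpha-\nu|_1}\prod_i\binom{\alpha_i}{\nu_i}\,\langle\nu,z\rangle^{|\alpha|_1}$$

shows that $P(z)=\sum_{\nu\in\Lambda}g_\nu(\langle\nu,z\rangle)$, with univariate polynomials $g_\nu$ of degree at most $M$.

The vectors $\xi$ and $\Gamma_MX$ are jointly Gaussian. Thus $\langle\nu,\xi\rangle$ is a linear form in $\Gamma_MX$ plus an independent Gaussian variable, and $\mathbb E[g_\nu(\langle\nu,\xi\rangle)\mid\Gamma_MX]$ is a polynomial of degree at most $M$ in that linear form. Writing $f_0(X):=\mathbb E[P(\xi)\mid\Gamma_MX]$, we conclude that $[f_0]_M\in\mathcal P_M$. Since conditional expectation is an orthogonal projection,

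$$\|m(X)-f_0(X)\|_2\le\|m(X)-m(\Gamma'_M\Gamma_MX)\|_2+\|m(X)-P(\xi)\|_2.$$

By Eq. (2), the first term is $O(M^{-c})$.

It remains to bound the estimation error. Put $m_M(X):=\mathbb E\big[[Y]_M\mid X\big]$. As $\mathbb EY^4\le C$, we have $\|m_M(X)-m(X)\|_2\le C/M$. Let $\delta_n$ be the expected supremum over $f\in\mathcal P_M$ of the absolute difference between the empirical and true means of $([Y]_M-f(X))^2$. Clipping $f_0$ does not increase its distance to $m_M$, so the definition of the estimator gives

$$\|\widehat m^{\mathrm{PP}}(X)-m_M(X)\|_2^2\le\|f_0(X)-m_M(X)\|_2^2+2\delta_n+1/n.$$

The losses lie in $[0,4M^2]$. In the variables $(\Gamma_MX,[Y]_M)$, their superlevel sets are described by a bounded number of polynomial inequalities of degree $O(M)$, with $O(M^2)$ real parameters. A family with $k$ parameters, described by $l$ polynomial inequalities of degree at most $q$, has VC dimension at most $2k\log_2(8\mathrm eql)$ [9]. Our sets therefore have VC dimension $O(M^2\log M)$. Integrating the Vapnik–Chervonenkis inequality over the levels yields

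$$\delta_n\lesssim M^3n^{-1/2}\log n\lesssim n^{-1/5}\log n.$$

All polynomially small terms are absorbed by $s^{-\gamma(b+1)}$. □

We turn to the lower bound. As in [14], we modify a random function so that it becomes globally regular, while leaving it unchanged at the sample points with high probability. The grouping of bad points by scale is adapted from the sparse error sets of Gács, as presented in [6]. The counting of binary trees is a device from percolation theory; see [19].

**Lemma 5.6.** *Let $q\in\mathbb N$, and let $G$ be the smooth centred Gaussian field on $\mathbb R^N$ with covariance $\mathrm e^{-|x-y|^2/2}$. There is a random $C^q$ function $F$ such that*

$$\max_{0\le j\le q}\ \sup_x\|D^jF(x)\|\le C_q\sqrt N\quad\text{almost surely},$$

*and $\mathbb P(F(x)\ne G(x))\le\mathrm e^{-N}$ for every $x\in\mathbb R^N$. The norms are Euclidean operator norms, and $C_q$ depends only on $q$.*

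*Proof.* All constants in this proof depend only on $q$. Let $\mathcal N$ be a maximal $1$-separated subset of $\mathbb R^N$. A ball of radius $R$ contains at most $(2R+1)^N$ of its points. For $z\in\mathcal N$, put

$$J(z):=\max_{j\le q}\ \sup_{|x-z|\le1}\|D^jG(x)\|.$$

Differentiating the covariance shows that, for vectors of norm at most one and $j,j'\le q+1$,

$$\big|\mathbb E\,D^jG(x)[v_1,\dots,v_j]\;D^{j'}G(y)[v_1',\dots,v'_{j'}]\big|\le C\mathrm e^{-|x-y|}.\tag{9}$$

In particular, for $j\le q$, the map $(x,v_1,\dots,v_j)\mapsto D^jG(x)[v_1,\dots,v_j]$ is $C$-Lipschitz into $L^2$ on a product of $j+1$ unit balls. Dudley's bound gives $\mathbb EJ(z)\le C_1\sqrt N$.

Put $R_l:=100^l$. For a constant $\lambda$ to be chosen, define

$$B_0:=\{z\in\mathcal N:J(z)>(C_1+\lambda)\sqrt N\},$$

$$B_{l+1}:=\{z\in B_l:R_l<|z-z'|\le10R_l\text{ for some }z'\in B_l\}.$$

**Claim.** *If $\lambda$ is large enough, then for all $x\in\mathbb R^N$ and $l\ge0$,*

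$$\mathbb P\big(B_l\text{ has a point within }5R_l\text{ of }x\big)\le\exp(-2^{l+1}N).\tag{10}$$

*Proof of Claim.* The $0$-tree with root $z\in\mathcal N$ is $\{z\}$. An $(l+1)$-tree with root $z$ is the union of two $l$-trees with roots $z$ and $z'$, where $R_l<|z-z'|\le10R_l$. By induction, every point of $B_l$ is the root of an $l$-tree contained in $B_0$.

An $l$-tree lies within $10\sum_{j<l}R_j\le R_l/9$ of its root. So the two halves of an $(l+1)$-tree are at least $R_l/2$ apart. Consequently, an $l$-tree $\mathcal T$ has $2^l$ points, and each $y\in\mathcal T$ satisfies

$$\sum_{y'\in\mathcal T}\mathrm e^{-|y-y'|}\le1+\sum_{j\ge0}2^j\mathrm e^{-R_j/2}\le C.$$

By Eq. (9), $\sum_{y\in\mathcal T}J(y)$ is therefore a supremum of centred Gaussian variables with variances at most $C2^l$. Its mean is at most $2^lC_1\sqrt N$. Gaussian concentration gives

$$\mathbb P(\mathcal T\subset B_0)\le\exp(-c\lambda^22^lN).$$

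The maximal number $t_l$ of $l$-trees with a given root satisfies $t_0=1$ and $t_{l+1}\le t_l^2(21R_l)^N$. Hence

$$\log t_l\le2^lN\sum_{j\ge0}2^{-j-1}\log(21R_j)\le C2^lN.$$

There are at most $(11R_l)^N$ possible roots within $5R_l$ of $x$. A union bound proves the claim. ◇

Since $\mathcal N$ is countable, Eq. (10) implies that $\bigcap_lB_l=\emptyset$ almost surely. Any two points of $B_l\setminus B_{l+1}$ are either at most $R_l$ or more than $10R_l$ apart. Following a fixed enumeration of $\mathcal N$, select greedily a maximal set $S_l\subset B_l\setminus B_{l+1}$ with mutual distances greater than $10R_l$. Then every point of $B_l\setminus B_{l+1}$ is within $R_l$ of $S_l$.

Let $\varphi(x)\in[0,1]$ be a fixed smooth function of $|x|^2$, equal to $1$ for $|x|\le3$ and to $0$ for $|x|\ge4$. The norms of its derivatives are bounded independently of $N$. Define

$$\chi_l(x):=1-\sum_{y\in S_l}\varphi\Big(\frac{x-y}{R_l}\Big),\qquad\chi:=\prod_{l\ge0}\chi_l,\qquad F:=\chi G.$$

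For fixed $l$ the summands have disjoint supports. So $0\le\chi_l\le1$, and $\|D^j\chi_l\|\le C/R_l$ for $1\le j\le q$. By Eq. (10) and the Borel–Cantelli lemma, almost surely only finitely many factors differ from $1$ on each bounded set. As $\sum_l1/R_l<\infty$, the Leibniz rule gives $\|D^j\chi\|\le C$ for $j\le q$.

Every $x$ is within distance $1$ of some $z\in\mathcal N$. If $z\notin B_0$, the Leibniz rule gives $\|D^jF(x)\|\le C\sqrt N$. Otherwise $z\in B_l\setminus B_{l+1}$ for some $l$. Then $x$ is within $2R_l$ of $S_l$, and $F$ vanishes near $x$. Finally, Eq. (10) yields $\mathbb P(\chi(x)\ne1)\le\sum_l\exp(-2^{l+1}N)\le\mathrm e^{-N}$. □

*Proof of Theorem 3.1.* (i) By (A) and Eq. (7), both $\rho(w)$ and $\rho(\sqrt w)$ are bounded by

$$Cs^{-b}\sum_j\big(x_j\wedge x_j^{-b/2}\big)\lesssim s^{-b}.$$

So $\rho(p)\lesssim s^{-b-1}$ and $\rho(\sqrt p)\lesssim s^{-b-1/2}$. Proposition 5.4(i) gives $\Delta(s)\lesssim s^{-\kappa}$. Since $\kappa\le\gamma(b+1)$, Proposition 5.5 proves the claim.

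(ii) Put $N:=\lceil6\log(n+1)\rceil$, and choose $\tau\asymp N^{b+1/2}$ with $\tau\ge\max(1,\|T_N\|)$. Take $G$ and $F$ from Lemma 5.6 with $q=\ell+1$, independently of the regressors and the noise. Let $\Theta(y):=y$ if $\gamma\ge1$, and $\Theta(y):=[y]_1$ otherwise. Define the random regression function

$$m(x):=\delta\,\Theta(F(T_Nx)),\qquad\delta:=c\,\tau^{-\gamma}N^{-(\gamma\wedge1)/2}\asymp(\log n)^{-\kappa}.$$

If $\gamma\ge1$, then $\|D^jm\|\le cC_q\tau^{j-\gamma}$ for $j\le\ell+1$, so

$$\|D^\ell m(x)-D^\ell m(y)\|\le cC_q\tau^{\ell-\gamma}\big(2\wedge\tau\|x-y\|\big)\le2cC_q\|x-y\|^{\gamma-\ell}.$$

If $\gamma<1$, then $|m|\le\delta$ and

$$|m(x)-m(y)|\le\delta\big(2\wedge C_q\sqrt N\tau\|x-y\|\big)\le cC\|x-y\|^\gamma.$$

For small $c$, we thus have $m\in\Sigma_\gamma$ almost surely, with $m$ and its first $\ell$ derivatives bounded by $1$.

Put $X_0:=X$ and $U_i:=T_NX_i$. For $i\ne j$, the Gaussian vector $U_i-U_j$ has covariance at least $2\,\mathrm{Id}$. Hence $\mathbb E\,\mathrm e^{-|U_i-U_j|^2/2}\le3^{-N/2}$. Since $(n+1)^23^{-N/2}\to0$, the off-diagonal entries of $(\mathrm e^{-|U_i-U_j|^2/2})_{0\le i,j\le n}$ sum to at most $1/2$ with probability $1-o(1)$. On this event, all eigenvalues of the matrix are at least $1/2$.

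Fix such regressors, and condition also on the noise and on $G(U_1),\dots,G(U_n)$. Then $G(U_0)$ is Gaussian with variance in $[1/2,1]$. Its conditional mean is a centred variable with variance at most $1/2$, so it lies in $[-1,1]$ with probability at least $1/2$. In that case, each of the events $\{G(U_0)\ge1\}$ and $\{G(U_0)\le-1\}$ has conditional probability at least a universal $c_1>0$.

It follows that any estimator given the responses $\delta\Theta(G(U_i))+\varepsilon_i$ misses $\delta\Theta(G(U_0))$ by at least $\delta$, with probability at least $c_1/2-o(1)$. Moreover, $F=G$ at all of $U_0,\dots,U_n$, except with probability $(n+1)\mathrm e^{-N}=o(1)$. Hence, averaging over $m$,

$$\mathbb E|\widehat m(X)-m(X)|^2\ge(c_1/2-o(1))\,\delta^2.$$

The supremum over $m$ is at least this average. □

*Proof of Theorem 3.2.* (i) Take $\varepsilon=0$, $X_0:=X$ and $N:=\lceil240\log n\rceil$, and abbreviate $W_i:=W_i(X_0)$. By (B′), the vectors $U_i:=(X_i(t_j))_{j\le N}$ have covariance $S\succeq\eta^2\,\mathrm{Id}$, where $\eta\asymp N^{-b}$ and $\eta\le1$.

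If $\gamma\ge1$, the functions $x\mapsto x(t_j)$ belong to $\Sigma_\gamma$. With $\zeta_i:=S^{-1/2}U_i$, the average of their $N$ squared errors is

$$\frac1N\Big|U_0-\sum_iW_iU_i\Big|^2\ge\frac{\eta^2}N\Big|\zeta_0-\sum_iW_i\zeta_i\Big|^2.$$

The $\zeta_i$ are independent standard Gaussian vectors. With probability $1-o(1)$, we have $|\zeta_0|\ge\sqrt N/2$ and $\langle\zeta_i,\zeta_0/|\zeta_0|\rangle\le\sqrt N/4$ for all $1\le i\le n$. The average is then at least $\eta^2/16$.

If $\gamma<1$, use the $2N$ functions $\frac12\eta^\gamma\cos(x(t_j)/\eta)$ and $\frac12\eta^\gamma\sin(x(t_j)/\eta)$, which belong to $\Sigma_\gamma$. Put $V_i:=(U_i-U_0)/\eta$. The average squared error is

$$\frac{\eta^{2\gamma}}{8N}\sum_j\Big|1-\sum_iW_i\mathrm e^{\mathrm iV_{ij}}\Big|^2\ge\frac{\eta^{2\gamma}}8\Big(1-\sum_iW_i\,\frac1N\sum_j\cos V_{ij}\Big)^2.$$

Each $V_i$ has the law of $\sqrt2Z$ plus an independent vector. Given that vector, the cosines are independent with means at most $1/\mathrm e$. By Hoeffding's inequality, their average exceeds $1/2$ with probability at most $\mathrm e^{-N/120}\le n^{-2}$. So the average squared error is at least $\eta^{2\gamma}/32$ with probability $1-o(1)$. In both cases, taking expectations proves (i).

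(ii) Use the weights of Eq. (7) on all levels $j\ge0$. Let $X'$ be an independent copy of $X$, with coefficients $\xi'_i$. If $|\xi_i'-\xi_i|\le w_i$ for all $i$, then $\|X'-X\|\le Cs^{-b}$ by (A). Given $\xi$, this event has probability $\pi=\prod_i\pi_i$, where

$$\pi_i\ge c\,(w_i\wedge1)\,\mathrm e^{-(|\xi_i|+1)^2/2},\qquad\text{and}\qquad\pi_i\ge1-2\mathrm e^{-w_i^2/8}\ \text{ if }|\xi_i|\le w_i/2.$$

Hence $\mathbb E\pi_i^{-1/4}$ is at most $Cw_i^{-1/4}$ if $w_i\le1$, and at most $1+C\mathrm e^{-cw_i^2}$ otherwise. Summing logarithms as in Eq. (8) gives $\mathbb E\pi^{-1/4}\le\mathrm e^{Cs}$.

Take $s$ to be a small multiple of $\log n$. By Markov's inequality, $\pi\ge n^{-(1-a)/2}$ except with probability $n^{-c}$. A binomial tail bound then shows that the distance $R$ from $X$ to its $k_n$-th nearest neighbour is at most $Cs^{-b}$, except with probability $O(n^{-c})$.

We always have $R\le\|X\|+\max_i\|X_i\|$, and this bound has $L^q$-norm $O(\sqrt{\log n})$. Hölder's inequality therefore gives $\|R\|_q\le C_q(\log n)^{-b}$ for every $q<\infty$. By Eq. (2), the noiseless part of the error has $L^2$-norm $O((\log n)^{-b(\gamma\wedge1)})$. The noise contributes at most $k_n^{-1/2}$. □

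*Proof of Theorem 3.3.* Put $b:=\beta/d$. Let $\mathcal G_j$ be the linear span of the values of $X$ on the grid of mesh $2^{-\lfloor j/d\rfloor}$, and let $\mathcal G_{-1}:=\{0\}$. Take an orthonormal basis $(\xi_i)_{i\in I_j}$ of $\mathcal G_j\ominus\mathcal G_{j-1}$, and put $h_i:=\mathbb E[\xi_iX]$. Then $|I_j|\le C2^j$, and

$$\sum_{i\in I_j}\xi_ih_i=\mathbb E[X\mid\mathcal G_j]-\mathbb E[X\mid\mathcal G_{j-1}].$$

By Dudley's bound, interpolation on a grid of mesh $\eta$ has an error of $L^q$-norm at most $C_q\eta^\beta\sqrt{\log(2/\eta)}$. Subtracting the interpolant inside the conditional expectations shows that the series converges to $X$ and satisfies Eq. (3). Consequently,

$$\Big\|\sum_i\sqrt{p_i}\,\xi_ih_i\Big\|_q\le C_qs^{-b-1/2}\sum_j\sqrt{j+1}\,\big(x_j\wedge x_j^{-b/2}\big)\le C_qs^{-b-1/2}\sqrt{\log s}.$$

Propositions 5.4(ii) and 5.5 finish the proof. □

It remains to verify the examples. The expansion below is a variant of the wavelet expansions in [17].

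*Proof of Theorem 4.1.* It suffices to check (A) in the supremum norm. Choose smooth radial functions $\chi_j$ with $\sum_{j\ge0}\chi_j^2=1$. Here $\chi_0$ is supported in $\{|\omega|\le2\}$. For $j\ge1$, the $\chi_j$ are dyadic dilates of one function, supported in $\{2^{j-1}\le|\omega|\le2^{j+1}\}$. Then $X$ has the law of a sum of independent fields $X^{(j)}$, whose covariances are given by Eq. (4) with $S\chi_j^2$ in place of $S$.

For $j\ge1$ and $k\in\mathbb Z^d$, define the real function

$$g_{jk}(t):=(2\pi2^j)^{-d/2}\int\mathrm e^{\mathrm i(t-2^{-j}k)\cdot\omega}\chi_j(\omega)\sqrt{S(\omega)}\,\mathrm d\omega.$$

Parseval's identity on $[-\pi2^j,\pi2^j]^d$ shows that $X^{(j)}$ has the law of $\sum_k\xi_{jk}(g_{jk}-\vartheta g_{jk}(0))$. Rescaling and integrating by parts gives, for every $q$,

$$|g_{jk}(t)|\le C_q2^{-j\beta}(1+|2^jt-k|)^{-q}.$$

Put the indices $(j,k)$ with $|k|_\infty\le2^{j+1}$ into $I_{dj}$. There are $O(2^{dj})$ of them, and $\sum_k|g_{jk}(t)|\lesssim2^{-j\beta}$ uniformly in $t$. Put the indices with $2^l<|k|_\infty\le2^{l+1}$ for some $l>j$ into $I_{2dl}$. For each $l$ there are $O(l2^{dl})$ of these, and each corresponding function is $O(2^{-lq})$ on $[0,1]^d$. With $q$ large, both groups satisfy the bounds in (A).

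For $X^{(0)}$, let $\mathcal G_j$ be the span of its partial derivatives at $0$ of order at most $j$. This space has dimension at most $(j+1)^d$. For $j\ge1$, expanding $\mathrm e^{\mathrm it\cdot\omega}$ shows that $X^{(0)}(t)$ is within $C^j/j!$ of $\mathcal G_{j-1}$ in $L^2$. Add an orthonormal basis $(\xi_i)$ of $\mathcal G_j\ominus\mathcal G_{j-1}$ to level $j$, with $h_i:=\mathbb E[\xi_iX^{(0)}]$ and $\mathcal G_{-1}:=\{0\}$. By the inequalities of Bessel and Cauchy–Schwarz, these functions satisfy $\sum_i|h_i(t)|\le(j+1)^{d/2}C^{j+1}/j!$. This proves (A).

For (B) and (B′), choose $\eta$-separated points $t_1,\dots,t_N\in[1/2,3/4]^d$, where $\eta\asymp N^{-1/d}$ and $\eta\le1/4$. Let $\nu_j$ be either the point mass at $t_j$, or the uniform law on the ball of radius $\eta/4$ around it. Fix a smooth $\psi$ that equals $1$ on $\{|t|\le1/4\}$ and is supported in $\{|t|<1/2\}$.

For $v\in\mathbb R^N$, put $f(t):=\sum_jv_j\psi((t-t_j)/\eta)$, and write $f(t)=\int\mathrm e^{\mathrm it\cdot\omega}\hat f(\omega)\,\mathrm d\omega$. Then $f(0)=0$ and $\int f\,\mathrm d\nu_j=v_j$. By Eq. (4) and the Cauchy–Schwarz inequality,

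$$|v|^4=\Big(\sum_jv_j\int(f-\vartheta f(0))\,\mathrm d\nu_j\Big)^2\le\operatorname{Var}\Big(\sum_jv_j\int X\,\mathrm d\nu_j\Big)\int\frac{|\hat f|^2}S\,\mathrm d\omega.$$

The summands of $f$ have disjoint supports, so the Sobolev norms satisfy $\|f\|_{H^q}^2\le C_q\eta^{d-2q}|v|^2$ for integers $q\ge0$. Hölder's inequality on the Fourier side extends this to real $q\ge0$. Taking $q=\beta+d/2$ bounds the last integral by $C\eta^{-2\beta}|v|^2$.

Hence $(\int X\,\mathrm d\nu_j)_j$ has covariance at least $cN^{-2b}\,\mathrm{Id}$. With point masses, this is (B′). With uniform laws, $\sum_j(\int x\,\mathrm d\nu_j)^2\le CN\|x\|_{L^2}^2$, which gives (B) in $L^p$ for all $p\ge2$. □

*Proof of Theorem 4.2.* The first statement follows from Theorems 3.1 and 4.1 with $b=1/2$. For $E=L^1([0,1])$, use the Lévy–Ciesielski expansion. It satisfies (A) with $b=1/2$, and its $O(2^j)$ functions on level $j$ have $\|h_i\|_{L^1}\le2^{-3j/2}$. By Eq. (7),

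$$\sum_ip_i\|h_i\|_{L^1}^2\lesssim s^{-3}\sum_j\big(x_j^3\wedge x_j^\theta\big)x_j^{-2}\lesssim s^{-3}.$$

Proposition 5.4(iii) gives $\Delta(s)\lesssim s^{-3\gamma/2}$, and Proposition 5.5 completes the proof. □
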